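# How Patient Must Mining Pools Be? Cooperation Thresholds in the Repeated FAW-BWH Game with Any Number of Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Open mining pools can profit from one another through *block withholding* (BWH) and *fork after withholding* (FAW) attacks. Kwon, Kim, Yi, and Kim showed that retaliation keeps two pools from attacking when the discount factor $\delta$ exceeds an implicitly defined threshold. We give explicit thresholds for any number of open pools that observe each other's actions. Suppose that no pool holds more than a fraction $\mu<1/2$ of the mining power. We prove that no-attack is sustained by a subgame perfect equilibrium whenever
$$\delta\ \ge\ \max\Big\{\frac{\mu}{1-\mu},\ \min\Big\{\frac12,\,2\sqrt\mu\Big\}\Big\}.$$
In the worst case over pool sizes and network capabilities, this bound is exact for $\mu\ge1/3$ and tight up to a constant factor for smaller $\mu$. For Nash equilibrium, the worst-case threshold is exactly $\mu/(1-\mu)$ for every $\mu<1/2$.

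## 1 Introduction

Miners in proof-of-work blockchains join pools to stabilize their income. An open pool accepts anyone, including miners sent by a competitor to collect wages while withholding blocks. The resulting BWH [11] and FAW [8] attacks are profitable, so pools that interact only once have a reason to attack [5, 8].

Kwon et al. [9] studied pools that interact repeatedly and proposed Adaptive Retaliation Strategies (ARS). Their main theorem states that, for two pools, ARS is a subgame perfect Nash equilibrium (SPNE) if $\delta\ge F_K(\alpha_1,\alpha_2)$. Here $F_K$ is defined by an optimization over deviations, and the stated bound on it is $F_K<1$. For more than two pools, they gave only simulation evidence. *Our objective is to prove cooperation for any number of pools and to determine how much patience it requires.*

**System model:** We keep their model of open pools, FAW and BWH attacks, and actions observed after each stage. We allow any number of pools, any network capability, and any rule for deciding which withheld block wins a fork.

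**A coordinated strategy:** With three or more pools, a retaliation changes the incentives of bystanders, and a retaliator may try to free-ride. We propose the Coordinated Retaliation Strategy (CRS) to handle both problems. The largest pool retaliates against any other deviator, and all other pools retaliate jointly against the largest. Cooperation resumes after at most four stages.

**Thresholds:** If every pool has power at most $\mu<1/2$, the worst-case discount factor needed to sustain no-attack is as follows.

| | $0<\mu<1/3$ | $1/3\le\mu<1/2$ |
|---|---|---|
| Nash equilibrium | exactly $\frac{\mu}{1-\mu}$ | exactly $\frac{\mu}{1-\mu}$ |
| SPNE | between $\frac{\sqrt\mu}{8}$ and $\min\{\frac12,2\sqrt\mu\}$ | exactly $\frac{\mu}{1-\mu}$ |

We also settle the boundary $\mu=1/2$ under full network capability. There, cooperation is possible for some $\delta<1$ exactly when some mining power lies outside the pools.

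## 2 Background

**Mining pools:** A manager divides the pool's revenue in proportion to submitted partial proofs-of-work. Only full proofs-of-work create blocks.

**Block withholding:** A BWH infiltrator submits partial proofs and discards full ones. It dilutes the victim's revenue and lowers the effective power of the network.

**Fork after withholding:** An FAW infiltrator keeps its full proof. If a miner outside the pools publishes a block, the infiltrator submits the proof and causes a fork, which the victim pool may win.

## 3 Model and Formulation

### 3.1 System Model

There are $n\ge2$ open pools with powers $1/2\ge\alpha_1\ge\dots\ge\alpha_n>0$. We write
$$\mu=\alpha_1,\qquad B=\sum_{j\ge2}\alpha_j,\qquad h=1-\mu-B\ge0.$$
The power $h$ belongs to honest external miners. A block is worth 1, and natural forks are ignored.

**Actions:** For every $j\ne i$, Pool$_i$ chooses an infiltration power $x_{ij}\ge0$ and labels it FAW or BWH, subject to $\sum_jx_{ij}\le\alpha_i$. A pool that infiltrates nobody is *passive*. Let $X=\sum_{i,j}x_{ij}$ and $\rho=1/(1-X)$. If $X=1$, all rewards are zero.

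**Forks:** A round ends when a non-infiltrating miner finds a block. Let $\phi_j\ge0$ be the probability that it ends in a fork won by Pool$_j$. For a set $C$ of pools, let $f(C)$ be the FAW power placed inside $C$. An external miner ends the round with probability $h\rho$. Independently, a block has been withheld inside $C$ with probability $f(C)/(1-X+f(C))$. Hence
$$\sum_{j\in C}\phi_j\ \le\ \frac{h}{1-X}-\frac{h}{1-X+f(C)}\ \le\ \rho f(C).\tag{1}$$
Our positive results assume nothing else about forks. *Full network capability* means that the first inequality is an equality when $C$ contains all pools. This is the assumption $c=1$ of [9].

### 3.2 Repeated FAW-BWH Game

The stage game is repeated forever, and all actions are observed after each stage. Pool$_i$ maximizes $\sum_{\tau\ge0}\delta^\tau U_i^\tau$, where $U_i^\tau$ is its payoff at stage $\tau$ and $0<\delta<1$. An equilibrium *sustains no-attack* if all pools are passive at every stage of its path.

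We use the one-deviation property [10]. With bounded stage payoffs and $\delta<1$, a profile is an SPNE if and only if no player gains by changing its action at a single history.

## 4 Analysis of Repeated FAW-BWH Game

### 4.1 Payoff Function in the Stage Game

Following [5, 8], the reward densities $r_i$ solve
$$\Big(\alpha_i+\sum_jx_{ji}\Big)r_i=\rho\Big(\alpha_i-\sum_jx_{ij}\Big)+\phi_i+\sum_jx_{ij}r_j,\tag{2}$$
and the payoff is $U_i=r_i-1$. The matrix of (2) is strictly column diagonally dominant, with nonpositive off-diagonal entries. The solution is therefore unique and nonnegative. Summing (2) gives
$$\sum_i\alpha_ir_i=1-h\rho+\sum_i\phi_i\le1,\tag{3}$$
so payoffs are bounded. With two pools, full network capability, and ties split equally, these are the payoffs of [9].

### 4.2 CRS (Coordinated Retaliation Strategy)

CRS has parameters $\lambda$, $y$, and retaliation lengths $T_1=1,T_2,\dots,T_n$. Play starts in cooperation.

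- **Cooperation.** All pools are passive.
- **Retaliation against Pool$_1$.** Each other pool sends the fraction $\theta=y/B$ of its power into Pool$_1$ for BWH. Pool$_1$ is passive.
- **Retaliation against Pool$_k$, $k\ge2$.** Pool$_1$ sends power $\lambda\alpha_k$ into Pool$_k$ for BWH. All other pools are passive.
- **Transitions.** Whenever Pool$_k$ departs from its prescribed action, a new retaliation against it starts. If several pools depart, the lowest index is chosen. After $T_k$ stages with no departure, cooperation resumes.

Let $\delta_0=\mu/(1-\mu)$, $\delta_*=\max\{1/2,\delta_0\}$, and $t=\lambda/(1+\lambda)$. We use three parameter sets.

| Set | $\lambda$ | $y$ | $T_k$ for $k\ge2$ |
|---|---|---|---|
| I | $\min\{1/2,\delta_0\}$ | $\min\{B,\ \delta_0^2/(4\delta_*)\}$ | see below |
| II | $\sqrt\mu$ | $\min\{B,\ \mu\sqrt{\min\{\mu,B\}}\}$ | 1 |
| N | $1/2$ | $\min\{B,\ \mu/2\}$ | 1 |

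In Set I we have $t=\min\{\mu,1/3\}$. If $\alpha_k>t$, then $T_k=1$. Otherwise, $T_k$ is the largest $T\in\{1,2,3,4\}$ with $2^T\le4t/\alpha_k-2$.

### 4.3 Equilibrium Analysis

**Theorem 4.1.** *Let $n\ge2$, and let forks follow any rule satisfying (1).*

1. *If $\mu<1/2$, CRS is an SPNE sustaining no-attack for every*
$$\delta\ge\Delta(\mu):=\max\Big\{\frac{\mu}{1-\mu},\ \min\Big\{\frac12,2\sqrt\mu\Big\}\Big\}.$$
*Set II is used when $\mu\le1/16$, and Set I otherwise.*
2. *If $\mu<1/2$, CRS with Set N is a Nash equilibrium sustaining no-attack for every $\delta\ge\mu/(1-\mu)$.*
3. *If $\mu=1/2$ and $h>0$, CRS with Set I is an SPNE sustaining no-attack for all $\delta$ sufficiently close to 1.*

Appendix A.1 bounds the gain from an arbitrary attack on many pools at once, and Appendix A.2 deduces the theorem. The next result, proved in Appendix A.3, limits what any strategy can achieve.

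**Theorem 4.2.** *Assume full network capability, and allow randomized strategies.*

1. *Fix $n\ge2$, $\mu\le1/2$, and $\delta<\mu/(1-\mu)$. If $B>0$ is sufficiently small, no Nash equilibrium sustains no-attack.*
2. *If $n=2$, $\alpha_1=\alpha_2=\mu\le1/64$, and $\delta<\sqrt\mu/8$, no SPNE sustains no-attack.*
3. *If $\mu=1/2$ and $h=0$, no Nash equilibrium sustains no-attack for any $\delta<1$.*

For $\mu<1/2$, consider all systems in which every pool has power at most $\mu$. Let $\delta_{\rm SP}(\mu)$ be the infimum of the numbers $\delta'$ such that every such system has an SPNE sustaining no-attack for all $\delta\in[\delta',1)$. Define $\delta_{\rm NE}(\mu)$ likewise for Nash equilibrium.

**Corollary 4.3.** *For all $\mu\in(0,1/2)$, $\delta_{\rm NE}(\mu)=\mu/(1-\mu)$. For $1/3\le\mu<1/2$, also $\delta_{\rm SP}(\mu)=\mu/(1-\mu)$. For $\mu<1/3$,*
$$\sqrt\mu/8\le\delta_{\rm SP}(\mu)\le\min\{1/2,2\sqrt\mu\}.$$

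*Proof.* The bounds of Theorem 4.1 are nondecreasing in $\mu$, which gives the upper bounds. Theorem 4.2 gives the lower bounds, since $\mu/(1-\mu)\ge\sqrt\mu/8$ for $\mu\ge1/64$. ∎

Thus, among small pools, deterring attacks takes patience of order $\mu$ in the worst case, while making the threat credible takes order $\sqrt\mu$. Theorem 4.2(3) also shows that the point $\alpha_1=\alpha_2=1/2$ must be excluded from the main theorem of [9]. Theorem 4.1 covers every other pair of sizes allowed there.

## 5 Numerical Example

The case study of [9] has five pools, the largest with 25% of the power. By Theorem 4.1, the following schedule is an SPNE for every $\delta\ge1/2$.

| Deviator | Power | Power sent against it | Stages | Its loss per stage |
|---|---|---|---|---|
| BTC.com | 25% | 5.56% | 1 | 13.4% |
| AntPool | 15% | 5.00% | 2 | 21.1% |
| ViaBTC | 10% | 3.33% | 3 | 22.4% |
| DPool | 3.5% | 1.17% | 4 | 24.1% |
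| Bixin | 2% | 0.67% | 4 | 24.5% |

## 6 Discussion

**Scope of optimality:** Our thresholds are worst-case values for a given $\mu$. A particular size distribution may need less patience. For $\mu<1/3$, the exact value of $\delta_{\rm SP}$ remains open. CRS differs from ARS, and we make no claim about multi-pool ARS itself.

**Monitoring and loyal power:** CRS requires pools to observe attacks on third parties. Like the formal model of [9], it also lets a pool infiltrate with all of its power. The small pools must do so when $B$ is very small.

**Other attacks:** Attacks by closed pools and power-adjusting attacks [4, 7] are outside the model.

## 7 Related Work

Eyal [5] introduced the BWH game and observed that repetition can stabilize no-attack between two pools. Kwon et al. [8] introduced FAW, including attacks on several pools. The closest work is [9]. From it we take the repeated game, the use of BWH as the harsher retaliation, and the rule that a deviator stays passive while punished.

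CRS is a simple strategy profile in the sense of Abreu [1], and finite punishments that restart after a deviation appear in Fudenberg and Maskin [6]. Their folk theorem concerns sufficiently patient players and does not supply the thresholds above. Our contribution lies in the assignment and size of the retaliations, the best-response bounds, and the lower bounds.

Alkalay-Houlihan and Shah [2] and Wang and Chen [12] bounded the price of anarchy of one-shot BWH games between two pools. Chen et al. [3] made no-attack a one-shot equilibrium of the BWH game for any number of pools by changing the payout rule. We leave payouts unchanged and also cover FAW.

## 8 Conclusion

When actions are observed, short retaliations prevent FAW and BWH attacks among any number of sufficiently patient open minority pools. A discount factor of $1/2$ suffices if no pool exceeds one third of the power. Between one third and one half, the worst-case requirement is exactly $\mu/(1-\mu)$.

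## References

[1] D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica* 56(2), 1988.

[2] C. Alkalay-Houlihan and N. Shah. The pure price of anarchy of pool block withholding attacks in Bitcoin mining. AAAI, 2019.

[3] Z. Chen, B. Li, X. Shan, X. Sun, and J. Zhang. Discouraging pool block withholding attacks in Bitcoins. arXiv:2008.06923, 2020.

[4] M. Doger and S. Ulukus. Temporary power adjusting withholding attack. arXiv:2604.14135, 2026.

[5] I. Eyal. The miner's dilemma. IEEE S&P, 2015.

[6] D. Fudenberg and E. Maskin. The folk theorem in repeated games with discounting or with incomplete information. *Econometrica* 54(3), 1986.

[7] S. Gao, Z. Li, Z. Peng, and B. Xiao. Power adjusting and bribery racing: Novel mining attacks in the Bitcoin system. ACM CCS, 2019.

[8] Y. Kwon, D. Kim, Y. Son, E. Vasserman, and Y. Kim. Be selfish and avoid dilemmas: Fork after withholding (FAW) attacks on Bitcoin. ACM CCS, 2017.

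[9] Y. Kwon, H. Kim, Y. Yi, and Y. Kim. An eye for an eye: Economics of retaliation in mining pools. ACM AFT, 2019. arXiv:1908.10781.

[10] M. J. Osborne. *An Introduction to Game Theory*. Oxford University Press, 2004.

[11] M. Rosenfeld. Analysis of Bitcoin pooled mining reward systems. arXiv:1112.4980, 2011.

[12] Q. Wang and Y. Chen. The tight bound for pure price of anarchy in an extended miner's dilemma game. arXiv:2101.11855, 2021.

## A Appendix

### A.1 Bounds on Best Responses

Fix Pool$_i$. In this subsection, sums run over $j\ne i$. Write $b=\alpha_i$, $r=r_i$, and $B_i=\sum\alpha_j$. Each other Pool$_j$ sends BWH power $z_j\ge0$ into one common *target*, with $z=\sum z_j\le1/4$. Pool$_i$ sends $x_j$ into Pool$_j$ using either attack, and $x=\sum x_j$. Put
$$a_j=\alpha_j-z_j,\quad A=\sum a_j,\quad u=1-z,\quad p=u-b=A+h,\quad M=u+p.$$
Then $\rho=1/(u-x)$ and $M^2=4pu+b^2$. Given weights $\omega_j\in[0,1)$, define
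$$I=\rho(b-x)+\sum\omega_j(\rho a_j+\phi_j),$$
$$W=\sum\omega_ja_j,\quad E=A-W,\quad \pi=E+h=p-W,\quad \xi=W/\pi,\quad Q=\sum\omega_jx_j,\quad V=x-Q.$$
Thus $I$ is the income of Pool$_i$ if it captures the fraction $\omega_j$ of Pool$_j$'s block rewards.

**Lemma A.1.** *We have $I\le\bar I:=1-\frac{E}{u-x}-\frac{h}{u-V}$, and*
$$\frac1{1-\bar I}\ \le\ \frac up+\frac bp\,\xi-\frac{\pi(V-W)+EQ}{\pi^2}.\tag{4}$$
*Inequality (4) is strict if $hEQ>0$.*

*Proof.* Let $x(s)=\sum_{j:\omega_j>s}x_j$, so that $\int_0^1x(s)\,ds=Q$. By (1) and Jensen's inequality,
$$\sum\omega_j\phi_j=\int_0^1\sum_{j:\omega_j>s}\phi_j\,ds\le\int_0^1\Big(h\rho-\frac{h}{u-x+x(s)}\Big)ds\le h\rho-\frac h{u-V}.$$
Since $b-x+W+h=u-x-E$, this gives $I\le\bar I$. By Cauchy–Schwarz,
$$1-\bar I\ge\frac{(E+h)^2}{E(u-x)+h(u-V)}=\frac{\pi^2}{\pi(u-V)-EQ},$$
strictly if $hEQ>0$. Finally, $(u-W)/\pi=u/p+b\xi/p$. ∎

Suppose that $\pi(V-W)+EQ\ge\kappa W^2$ for some $\kappa\ge1$. Maximizing (4) over $\xi$ gives $1/(1-\bar I)\le u/p+b^2/(4\kappa p^2)$, that is,
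$$\bar I\le\frac bu+\frac{pb^2}{u(4\kappa pu+b^2)}.\tag{5}$$
For $\kappa=1$, the right side is $J:=\frac bu+\frac{pb^2}{uM^2}=1-\frac{4p^2}{M^2}$. We also use the identities
$$1+\xi=\frac p\pi,\qquad \frac up+\frac bp\xi-\xi^2=\frac Mp(1+\xi)-(1+\xi)^2.\tag{6}$$

**Lemma A.2 (Pool$_i$ is not the target).** *Suppose that the target is a passive Pool$_k$ with $k\ne i$ and $z\le\alpha_k/2$. Then*
$$r\le\frac1u+\Gamma,\qquad\text{where }\ \Gamma=\Big(\frac{4u}b+\frac b{1-b}\Big)^{-1}\le\frac b{4u}.$$

*Proof.* Take $\omega_j=x_j/(\alpha_j+x_j)$ for $j\ne k$, and
$$\omega=\omega_k=\frac{x_k+\sum_{j\ne k} z_j\omega_j}{\alpha_k+z+x_k}.$$
Substituting the other pools' equations (2) into that of Pool$_i$ gives $br=I$. The definitions of the weights also give $V-W=\omega z$ and
$$Q-\sum\frac{a_j\omega_j^2}{1-\omega_j}=\sum_{j\ne k} z_j\Big[\frac{\omega_j^2}{1-\omega_j}+\frac{\omega(\omega-\omega_j)}{1-\omega}\Big]\ge0.$$
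Each bracket is nonnegative. This is clear if $\omega\ge\omega_j$, and otherwise the first term dominates.

We claim that (5) holds with $\kappa=1+3z/2$. We may assume $W>0$. Write $\bar\omega=W/A$ and $\omega=s\bar\omega$. Expanding the square shows that
$$\sum\frac{a_j\omega_j^2}{1-\omega_j}=\frac{W^2}E+\frac{A^2}{E^2}\sum\frac{a_j(\omega_j-\bar\omega)^2}{1-\omega_j}.$$
Keep only the term $j=k$ in the last sum. Since $a_k\ge2z$ and $E\le1$,
$$EQ\ge W^2+2z(1-s)^2W^2.$$
Also $1/2\ge x\ge W+Q\ge AW/E$, so $\pi\omega z\ge szEW/A\ge2szW^2$. The claim follows from $(1-s)^2+s\ge3/4$.

Now (5) reads $r\le 1/u+(4\kappa u^2/b+ub/p)^{-1}$. It remains to note that $\kappa u\ge1$ for $z\le1/4$, and that $u/p\ge1/(1-b)$. ∎

Let $g_i$ be the supremum of Pool$_i$'s payoff against passive opponents. The case $z=0$ gives
$$g_i\le\frac{b(1-b)}{(2-b)^2}\le\frac b4.\tag{7}$$

Next let Pool$_i$ be the target. If it is passive, its density is $r^0=b/(u(b+z))$, and its loss is
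$$L=1-r^0=\frac{zp}{u(b+z)}=\frac{zp}{b+zp}.$$
Let $R$ be the supremum of $r-r^0$ over its actions. Call the retaliation *proportional* if $z_j=\theta\alpha_j$ for all $j$. Call it *single* if all of $z$ comes from one pool of size at least $b$.

**Lemma A.3 (Pool$_i$ is the target).**

- (a) *If the retaliation is proportional and $b^2\le zM^2$, then $R\le\frac{b^2}{zM^2}L$.*
- (b) *If it is proportional, then $R\le B_i/u^2$. In particular, $z=0$ gives $g_i\le B_i$.*
- (c) *If it is single and $z=b/2$, then $R\le\frac{b^2}{zM^2}L$.*
- (d) *If it is single and $b\le\frac z{b+z}\le\frac13$, then $R\le\frac b{4u}$.*

*Proof.* Take $\omega_j=x_j/(\alpha_j+x_j)$ and $Y=\sum\omega_jz_j$. Then $V=\sum\omega_j\alpha_j=W+Y$ and $Q=\sum\alpha_j\omega_j^2/(1-\omega_j)$. Equation (2) and Cauchy–Schwarz give
$$(b+z-Y)\,r=I,\qquad EQ\ge W^2,\qquad Q\ge\frac{V^2}{B_i-V},\qquad x\ge\frac{B_iV}{B_i-V}.\tag{8}$$
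For $z>0$ we also have
$$\frac J{b+z}-r^0=\frac{b^2}{zM^2}L.\tag{9}$$

(a) Here $W=(1-\theta)V$ and $E=(1-\theta)(B_i-V)$, so $EQ\ge WV$. Therefore $\pi Y+EQ\ge W^2+pY$. By (4) and (6),
$$\frac1{1-\bar I}\le\frac Mp(1+\xi)-\Big(1+\frac Yp\Big)(1+\xi)^2\le\frac{M^2}{4p(p+Y)}.$$
Put $\sigma=4p/M^2$, so that $J=1-\sigma p$. Since $b+z=1-p$, the hypothesis and (9) say that $\sigma\ge1$. Hence
$$r\le\frac{\bar I}{1-p-Y}\le\frac{1-\sigma(p+Y)}{1-p-Y}\le\frac{1-\sigma p}{1-p}=\frac J{b+z}.$$
Now apply (9).

(b) By (8), $Ex\ge AV$. The bound $1/(u-s)\ge1/u+s/u^2$ then gives $\bar I\le(b+W)/u-pV/u^2$. Since $r^0\le1/u$,
$$(b+z-Y)(r-r^0)\le\frac Vu-\frac{pV}{u^2}=\frac{bV}{u^2}.$$
Use $Y\le z$ and $V\le B_i$.

(c) Let Pool$_m$ be the retaliator. We first show that $r\le r_m$. Suppose otherwise. Every third pool has density at most $\rho$ by (1), so (2) gives
$$(b+z)r\le\rho(b-x_m)+x_mr,\qquad(\alpha_m+x_m)r_m\ge\rho a_m+zr_m.$$
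Thus
$$\frac{b-x_m}{b-x_m+z}\ge\frac r\rho>\frac{r_m}\rho\ge\frac{a_m}{a_m+x_m}.$$
This implies $x_m(b-x_m)>za_m\ge b^2/4$, which is impossible.

It follows that $r_j\le(\rho a_j+\phi_j)/(a_j+x_j)$ for every $j\ne i$. Now use the weights $\omega_j=x_j/(a_j+x_j)$ instead. They satisfy $V=W$ and $EQ\ge W^2$, so $(b+z)r\le I\le J$. Apply (9).

(d) By (4), (6), and (8), $1/(1-\bar I)\le(M-Y)^2/(4p^2)$. By convexity,
$$\bar I\le1-\frac{4p^2}{(M-Y)^2}\le J-\sigma'Y,\qquad\sigma'=\frac{8p^2}{M^3}.$$
Here $b\le1/3$ and $z\le1/6$, so $M\ge4/3$ and $\varepsilon:=b/M\le3b/4\le1/4$. Hence
$$u\sigma'=(1+\varepsilon)(1-\varepsilon)^2\ge1-\varepsilon-\varepsilon^2\ge1-b\ge ur^0.$$
Consequently,
$$(b+z-Y)(r-r^0)\le J-\frac bu\le\frac{b^2}{4u^2}.$$
The retaliator's weight is at most $1/2$, so $Y\le z/2$. Finally, $u(b+z/2)\ge b$ because $b+z/2\le1/2$. ∎

**Lemma A.4 (small opponents).** *Let $i=1$ and $B\le\mu/2$. If every other pool retaliates with all of its power, then $g_1\le\delta_0L$ and $R<\delta_0L$.*

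*Proof.* Put $S=\mu+B$, so that $L=Bh/((1-B)S)$. Use the weights of (8). Since $x\le\mu$, we have $V\le\mu B/S\le\mu/3$.

To bound $g_1$, take $z=0$, so that $p=1-\mu$, $W=V$, and $\mu r=I$. Put $s=p\xi$. The bound on $V$ gives $s\le s_0$, where
$$\frac1{s_0}=\frac1B+\frac1\mu-\frac1p.$$
In particular $s_0\le B\le\mu/2$. By (4),
$$\frac1{1-\bar I}\le\frac{p+s(\mu-s)}{p^2}\le\frac{p+s_0(\mu-s_0)}{p^2}.$$
Rearranging,
$$\frac{\bar I}\mu-1\le\Big(\frac\mu p+\frac1{s_0}+\frac1{\mu-s_0}\Big)^{-1}=\Big(\frac p\mu+\frac1B+\frac1{\mu-s_0}\Big)^{-1}.$$
On the other hand, $\delta_0L=(p/\mu+1/B+1/h)^{-1}$. It therefore suffices that $\mu-s_0\le h$. This holds because $B-s_0=Bs_0(1-2\mu)/(\mu p)\le1-2\mu$.

To bound $R$, take $z=B$, so that $E=0$ and $u=1-B$. By (8), $(S-V)r\le(\mu-V)/(u-V)$. Equivalently,
$$1-r\ge\frac{Bh-V(\mu-V)}{(u-V)(S-V)}.$$
Here $V(\mu-V)\le\mu^3B/S^2=\delta'Bh$, where $\delta'=\mu^3/(S^2h)$. Since $0<B/\mu\le1/2$,
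$$\frac{\mu^2}{S^2}<1-\frac B\mu\le\frac h{1-\mu}.$$
Thus $\delta'<\delta_0\le1$. It follows that $1-r\ge(1-\delta')L$, so $R\le\delta'L$. ∎

### A.2 Proof of Theorem 4.1

**Step 1: A sufficient condition.** Let $L_i$ and $R_i$ be the values of $L$ and $R$ when CRS targets Pool$_i$. Let $G_i$ be the supremum of its one-stage gain from deviating when it is not the target. Suppose that non-targets earn nonnegative payoffs in every retaliation lasting more than one stage. Then CRS is an SPNE provided that, for all $i$,
$$G_i\le(\delta+\dots+\delta^{T_i})L_i,\qquad R_i\le\delta^{T_i}L_i.\tag{10}$$
Indeed, a deviation is followed by the discounted payoff $-(\delta+\dots+\delta^{T_i})L_i$. Conforming is followed by at least $0$ for a non-target, and by at least $-(\delta+\dots+\delta^{T_i-1})L_i$ for the target. The one-deviation property then applies. Conditions (10) remain true as $\delta$ increases.

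When retaliating against Pool$_k$, Pool$_1$ earns
$$\frac{\lambda\alpha_k(1-t/\mu)}{1-\lambda\alpha_k},\tag{11}$$
and bystanders earn $\rho-1>0$. In Set I we have $t\le\mu$, so the nonnegativity requirement holds. In the other sets it is vacuous.

Now let $i\ge2$ and $b=\alpha_i$. Then $L_i=(t-\lambda b)/(1-\lambda b)$. In cooperation or as a bystander, Pool$_i$ gains at most $\Gamma$ by Lemma A.2. When retaliating against Pool$_1$, its prescribed density is $(1-\theta d)/(1-y)$, where $d=y/(\mu+y)$. In that state $u=1-y+\theta b\le1$, so its gain is at most
$$\Gamma+\frac1u-\frac{1-\theta d}{1-y}\ \le\ \Gamma+\frac{\theta(d-b)}{1-y}.\tag{12}$$

**Step 2: Set N.** If only Pool$_i$ deviates, it meets only cooperation and retaliation against itself. By the one-deviation argument for this two-state decision problem, CRS is a Nash equilibrium if $g_i,R_i\le\delta L_i$ for all $i$.

For Pool$_1$ with $B\le\mu/2$, this is Lemma A.4. In every other case, a pool of size $b$ faces $z=b/2$ and loses $\ell(b):=\frac{2-3b}{3(2-b)}$. We have
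$$\frac{(2-b)^2}{b(1-b)}-\frac{1-b}{b\,\ell(b)}=\frac{(2-b)(1-2b)}{b(1-b)(2-3b)}\ge0.\tag{13}$$
So (7) gives $g_i\le\frac b{1-b}L_i$. Lemma A.3(a) or (c) gives
$$R_i\le\frac b{2(1-b)^2}L_i\le\frac b{1-b}L_i.\tag{14}$$
Since $b/(1-b)\le\delta_0$, part 2 follows.

**Step 3: Set I, Pool$_1$.** In Steps 3 and 4 we verify (10) at $\delta=\delta_*$. We include $\mu=1/2$, where $\delta_*=1$, for later use. Note that $y\le\delta_0/4\le\mu/2$. By (11), $G_1\le g_1$.

If $y=B$, Lemma A.4 applies. Otherwise $y=\delta_0^2/(4\delta)$ and $M=2-\mu-2y\ge2(1-\mu)$. Hence $\mu^2/(yM^2)\le\delta$, and Lemma A.3(a) gives $R_1\le\delta L_1$. With $p=1-\mu-y$, by (7) it remains to show that
$$\frac\mu{\delta L_1}=\frac\mu\delta+\frac{4(1-\mu)^2}p\le\frac{(2-\mu)^2}{1-\mu}.$$

- If $\mu\le1/3$, then $\delta=1/2$ and $y\le3\mu/8$. So $y(2-\mu)\le\mu(1-\mu)$, which means $p(2-\mu)\ge2(1-\mu)^2$. The left side is then at most 4, and the right side is at least 4.
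- If $\mu\ge1/3$, put $s=1-\mu\in[1/2,2/3]$, so that $p=s-(1-s)/(4s)$. The inequality becomes $(2s-1)(1+3s-8s^3)\ge0$. This holds because $8s^3\le64/27<5/2\le1+3s$.

**Step 4: Set I, Pool$_i$ with $i\ge2$.** If $b>t$, then $\lambda=1/2$ and $T_i=1$, and (14) bounds $R_i$. If $b\le t$, put $\beta=b/t$. Then
$$L_i=t\Big(1-\frac{t\beta}{1-\lambda t\beta}\Big)\ge t\,\frac{1-\beta/2}{1-\beta/6}\ge\frac{3t}5,\tag{15}$$
and Lemma A.3(d) gives
$$\frac{R_i}{L_i}\le\frac{\beta}{4(1-\lambda\beta)}\le\frac\beta{4-2\beta}\le2^{-T_i}\le\delta^{T_i}.$$

Next we show that, whenever Pool$_i$ is not the target,
$$\Gamma\le\max\Big\{\frac12,\frac b{1-b}\Big\}L_i\le\delta L_i.\tag{16}$$

- If $\mu\le1/3$, then $u\ge5/6$. So $\Gamma\le3t/10\le L_i/2$ by (15).
- If $\mu\ge1/3$ and $b\le3/10$, then $u\ge3/4$. Again $\Gamma\le1/10=3t/10$.
- If $\mu\ge1/3$ and $b\ge3/10$, then $L_i=\ell(b)$. We claim that $2z\le1-2b$. For a bystander, $2z=\alpha_k\le1-\mu-b$. For a retaliator, $2z=2y(1-b/B)\le\mu\frac{1-\mu-b}{1-\mu}$. Both bounds are at most $1-2b$. Hence
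$$\frac1\Gamma\ge\frac{(2-b)^2}{b(1-b)}-\frac{2(1-2b)}b.$$
On $[3/10,1/2]$ we have $2-b\ge2(1-b)(2-3b)$. So (13) gives $\Gamma\le\frac b{1-b}\ell(b)$.

By (12) and (16), the only remaining case is retaliation against Pool$_1$ with $b<d$. Put
$$D=\frac{3(1+\delta)}{5+\delta}\le1,\qquad K=\delta\Big(1-\frac\delta4\Big).$$
We have $y\le\delta/4$ and $d\le Dt$. For $\mu\ge1/3$, the latter follows from $\mu=\delta/(1+\delta)$. For $\mu\le1/3$, it follows from $d/t\le1/(2(1-\mu)^2+\mu)\le9/11$.

In particular $b<t$, and (12) is at most $t(D-3\beta/4)/(1-\delta/4)$. Also $\delta+\dots+\delta^{T_i}\ge2\delta(1-2^{-T_i})$. By (15), it suffices to prove
$$q(\beta):=\Big(D-\frac{3\beta}4\Big)\Big(1-\frac\beta6\Big)<2K(1-2^{-T_i})\Big(1-\frac\beta2\Big).\tag{17}$$
The right side is always at least $K(1-\beta/2)$. If $T_i=4$, it equals $\frac{15}8K(1-\beta/2)$. If $T_i<4$, maximality gives $2^{-T_i}<\beta/(2-\beta)$, so it exceeds $2K(1-\beta)$.

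The function $q$ is convex. Comparing it with its chords on $[0,2/3]$ and $[2/3,1]$, we see that (17) follows from
$$q(0)<\tfrac{15}8K,\qquad q(\tfrac23)<\tfrac23K,\qquad q(1)<\tfrac12K.$$
These conditions read
$$D<\tfrac{15}8K,\qquad D<\tfrac12+\tfrac34K,\qquad D<\tfrac34+\tfrac35K.$$
Let $e=\delta-1/2\in[0,1/2]$. Concavity gives $D\le\frac9{11}+\frac25e$ and $K\ge\frac7{16}+\frac58e$, which imply the first two conditions. The third follows from $D\le1$ and $K\ge7/16$.

**Step 5: Set II.** Let $\mu\le1/16$, $\delta=2\sqrt\mu$, and $\nu=\min\{\mu,B\}$. Every retaliation uses total power at most $1/64$. Moreover, $\mu\le\frac45\sqrt\mu\le t\le\frac15$.

For $i\ge2$, we have $L_i\ge(\frac45-\frac1{16})\sqrt\mu$, so $\delta L_i\ge1.47\mu$. Also $\theta d\le y^2/(\mu B)\le\mu$. Lemma A.3(d) and (12) give
$$R_i,\,G_i\le\tfrac{64}{63}\cdot\tfrac54\,\mu<1.27\mu.$$

For Pool$_1$, we have $L_1\ge\frac45\cdot\frac{59}{64}\cdot\frac y\mu$, so $\delta L_1\ge1.47\,y/\sqrt\mu$. Since $\lambda t\le\mu$, (11) gives $G_1\le g_1+\frac{64}{63}\nu$.

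- If $B\le\mu/4$, then $y/\sqrt\mu\ge2B$. Lemma A.3(b) gives $G_1,R_1\le2.02B<\delta L_1$.
- If $B>\mu/4$, then $y=\mu\sqrt\nu$ and $\mu/4<\nu\le\mu$. By (7),
$$G_1\le\tfrac{64}{63}\big(\tfrac\mu4+\nu\big)\le\tfrac{64}{63}\cdot\tfrac54\sqrt{\mu\nu}<\delta L_1.$$
Also $\mu^2/(yM^2)\le2\sqrt\mu=\delta$, so Lemma A.3(a) gives $R_1\le\delta L_1$.

Steps 3–5 prove part 1.

**Step 6: The boundary.** Let $\mu=1/2$ and $h>0$. It suffices to show that the inequalities (10) are strict at $\delta=1$. For $i\ge2$ we have $b<1/2$, so Step 4 already gives strictness. If $y=B$, Lemma A.4 gives $R_1<L_1$.

The bounds on $g_1$, and on $R_1$ when $y<B$, pass through $r\le\bar I/(b+z-Y)$ and (4), with $E>0$. For $x>0$ we have $Q>0$, so (4) is strict. For $x=0$, the resulting bound on the gain is $0<L_1$. The function $\bar I/(b+z-Y)$ is continuous on the compact set of vectors $(x_j)$. Hence both suprema are strictly below $L_1$, which proves part 3. ∎

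### A.3 Proof of Theorem 4.2

For parts 1 and 3, let Pool$_1$ send FAW power $x\alpha_j/B$ into each Pool$_j$ at every stage. Consider any actions of the other pools. Let $z\le B$ be their infiltration of Pool$_1$, and let $Z\le B$ be their total BWH power. By (3) and full network capability,
$$\sum_j\alpha_jU_j=-\frac{hZ}{1-Z}.$$
By (2),
$$(\mu+z)r_1\ge\frac{\mu-x}{1-x-z}+\frac xB\sum_{j\ge2}\alpha_jr_j.$$
Combining the two gives
$$\Big(\mu+z+\frac{\mu x}B\Big)U_1\ge\frac{(\mu-x)(x+z)}{1-x-z}-z-\frac{xhZ}{B(1-Z)}.\tag{18}$$
Against a profile that sustains no-attack, $z=Z=0$ at the first stage.

**Part 1.** Take $x=\sqrt B$ and let $B\to0$. At the first stage, (18) gives $U_1\ge B(1-o(1))$. At every later stage, uniformly in the opponents' actions,
$$U_1\ge-B\Big(\frac{1-2\mu}\mu+o(1)\Big).$$
The total payoff is therefore at least
$$B\Big(1-\frac\delta{1-\delta}\cdot\frac{1-2\mu}\mu-o(1)\Big).$$
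When $\delta<\mu/(1-\mu)$, this is positive for small $B$, whereas conforming pays 0.

**Part 3.** Take $x=1/4$. The right side of (18) equals $\frac{(1-4z)^2}{4(3-4z)}$. So the deviation earns a positive payoff at the first stage and a nonnegative payoff at every later one.

**Part 2.** We first record three facts about two pools of size $\mu\le1/64$. Suppose that Pool$_1$ infiltrates with $x$ and Pool$_2$ with $z$. Solving (2) gives
$$r_2=\frac{(\mu+z)\big(\rho(\mu-z)+\phi_2\big)+z\big(\rho(\mu-x)+\phi_1\big)}{\mu(\mu+x+z)}.\tag{19}$$

(i) By (1) and (19), $r_2\le\rho$. By symmetry, every stage payoff is at most $2\mu/(1-2\mu)<2.1\mu$.

(ii) A passive pool facing BWH power $s\mu$ loses at most $s$. Facing FAW power $f$, it loses $\frac{f(\mu-f)}{(1-f)(\mu+f)}$, which equals the attacker's gain by (3). This quantity is at most $\mu/4$ by (7), and at least $\mu/6$ for $f=\mu/2$.

(iii) Whatever its opponent does, a pool gains at least $s^2/3-2\mu s$ by replacing BWH power $z=s\mu$ with passivity. To see this, let $\eta_z=h/(1-z)$ if Pool$_1$ uses FAW, and $\eta_z=0$ otherwise. Put $N=1-(1-\eta_0)x/(\mu+x)\le1$. Since $\eta_z\le\min\{1,\eta_0+z\}$, (19) gives
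$$r_2(z)=\rho\Big(1-\frac{z^2+(1-\eta_z)x(\mu+z)}{\mu(\mu+x+z)}\Big)\le\rho\Big(N-\frac{s^2}3+\frac z2\Big).$$
Also $r_2(0)=N/(1-x)$. Hence
$$r_2(0)-r_2(z)\ge\rho\,\frac{s^2}3-\rho z\Big(\frac12+\frac1{1-x}\Big)\ge\frac{s^2}3-2\mu s.$$

Now suppose that an SPNE sustains no-attack with $\delta<\sqrt\mu/8$. Then $\gamma:=\delta/(1-\delta)<\frac8{63}\sqrt\mu$, and $\mu\le\sqrt\mu/8$. Normalize continuation payoffs by the factor $1-\delta$, and let $-v$ be their infimum over both pools and all histories. Let $\bar s$ be the corresponding supremum of $\mathbb E[s]$, where $s\mu$ is the prescribed BWH power.

A pool can remain passive forever, so (ii) gives $v\le\bar s+\mu/4$. An FAW attack at the first stage must not pay, so $\mu/6\le\gamma v$. Together these give
$$\bar s\ge\frac{\mu}{6\gamma}-\frac\mu4>1.28\sqrt\mu.\tag{20}$$

At any history, a pool can replace every prescribed BWH action with passivity. By (i), this lowers its continuation payoff by at most $v+2.1\mu$. Fact (iii) and Jensen's inequality therefore give
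$$\frac{\bar s^2}3-2\mu\bar s\le\gamma(v+2.1\mu)\le\gamma(\bar s+2.35\mu)\le1.23\,\gamma\bar s,$$
where the last step uses (20). Thus $\bar s\le6\mu+3.69\gamma<1.23\sqrt\mu$, which contradicts (20). ∎
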